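# SORT: Rotational Symmetry Gives Stateless, Linear-Time Matrix Optimization Under Slowly Varying Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix optimizers such as Muon, SOAP and ARO multiply dense matrices at every step. We show that rotational symmetry of the loss can replace this work. Our method, **Self-Organizing Rotation by Teleportation (SORT)**, takes a normalized gradient step with fixed row-wise learning rates and then turns the weights in one random plane. It keeps no optimizer state and uses $O(mn)$ operations on an $m\times n$ parameter.

Suppose the loss is invariant under left rotations, and its curvature and gradient noise are bounded by a one-sided matrix envelope that varies slowly. Over a sufficiently long horizon, **SORT then attains the non-convex convergence bound of exact orthogonalization up to a factor $O(\log m)$**. The same rotation policy covers all Schatten-$p$ geometries with $p\ge2$.

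We also prove a separation under the same assumptions. Consider a deterministic, non-ascending optimizer that does not teleport and coordinates the columns of its update through $S$ bits per step. In the worst case it loses a factor $\Omega(m/\sqrt S)$ in squared gradient norm, which is $\tilde\Omega(\sqrt m)$ at SORT's budget. Together, these results establish a computational form of the symmetry hypothesis for matrix optimization.

## 1 Introduction

Matrix optimizers [1–4] adapt to directions that element-wise methods cannot see. For an $m\times n$ parameter with $m\le n$, they pay for this with $\Theta(m^2n)$ operations per step under classical multiplication, and often with $m\times m$ buffers. Refreshing a rotation less often does not remove the cost, because the stale rotation must still be applied to every gradient.

Gong et al. [1] observed that many of these methods run a simple base optimizer in rotated coordinates. They connected the rotation to an exact symmetry of the transformer residual stream [5]. Their *symmetry hypothesis* proposes that such symmetries both explain matrix optimizers and can improve them.

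The hypothesis has lacked a guarantee that depends on the symmetry. Their optimizer, ARO, undoes its rotation after each step, so it can be run on any loss. The recent convergence theory for rotated optimizers [6] gives the same bound for every rotation, including the identity. This leaves a basic question:

> *What can an optimizer provably do with symmetry that it cannot do otherwise?*

### 1.1 Key insights: the symmetry orbit as optimizer memory

If $\mathcal L(RW)=\mathcal L(W)$, the rotation never has to be undone. Cheap rotations applied to the weights accumulate into a dense one, and backpropagation returns later gradients already rotated. The position of $W$ on its orbit therefore stores an $m\times m$ rotation that costs nothing to keep or apply.

To use this memory, we need a policy that finds and tracks a good rotation without forming a Gram matrix. We borrow one from self-organizing lists [7, 8]. The rows are divided into levels of sizes $1,2,4,\dots$, and smaller levels receive smaller learning rates. A direction used by the current update is exchanged with a random coordinate of the next smaller level. Heavily used directions thus migrate to slow rows.

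> **Q1:** Can one plane rotation per step do the work of orthogonalization?
>
> **Q2:** Does the resulting optimizer converge as fast?
>
> **Q3:** Could an equally cheap optimizer do the same without teleporting?

### 1.2 Contributions

- **Orthogonalization on average (Theorem 1).** On any adaptively chosen gradient stream, each SORT update is nearly as well aligned with the gradient as its polar factor. Over a window of $m\log m$ steps, the concatenated updates also obey the spectral bound of polar factors with high probability, up to a logarithmic factor.
- **The matrix rate at element-wise cost (Theorem 2).** Under a one-sided envelope assumption, SORT matches the bound of exact steepest descent up to $O(\log m)$. One rotation per step suffices when the horizon is at least of order $m\log m$ times one plus the total variation of the envelope. Faster variation can be offset by more rotations per step.
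- **A polynomial separation (Theorem 3).** On the same loss class, deterministic, non-ascending additive optimizers with $S$-bit coordination lose a factor $\Omega(m/\sqrt S)$ in squared gradient norm, however much computation they use.

All results are theoretical. We report no training experiments.

## 2 Warmup: Steepest Descent on Symmetric Losses

### 2.1 Norms

Let $m\ge2$ and $\langle X,Z\rangle=\operatorname{tr}(X^\top Z)$. For $A\succeq0$, write $\|Z\|_A^2=\operatorname{tr}(Z^\top AZ)$.

Fix a unitarily invariant norm $\phi$ on $m\times m$ matrices, normalized to equal $1$ on rank-one projections, and let $\phi^\circ$ be its dual. We use three standard facts [9, Chapter IV]:

- Both norms are monotone on positive semidefinite matrices.
- Both are at most the trace norm.
- $\phi(\Pi)\phi^\circ(\Pi)=\operatorname{rank}\Pi$ for every orthogonal projection $\Pi$.

For any matrix $Z$ with $m$ rows, define

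$$\|Z\|=\phi(ZZ^\top)^{1/2}=\max\{\|Z\|_A: A\succeq0,\ \phi^\circ(A)\le1\},$$

and let $\|\cdot\|_*$ be the dual norm. This family contains every Schatten-$p$ norm with $p\ge2$. The main example is the **spectral case**. There $\phi$ and $\|\cdot\|$ are the operator norm, $\|\cdot\|_*$ is the nuclear norm, and steepest descent is gradient orthogonalization.

### 2.2 Symmetry and curvature

**Assumption 1 (symmetry).** The loss $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$ is $C^2$, and $\mathcal L(RW)=\mathcal L(W)$ for all $R\in SO(m)$.

This invariance holds for an RMSNorm transformer without learned normalization gains [1, 5]. There $m$ is the residual width, and $W$ stacks all matrices that read or write the residual stream, including the embeddings and the head.

**Assumption 2 (one-sided envelope).** There is a continuous field $A(W)\succ0$ with $\phi^\circ(A(W))\le1$ and $A(RW)=RA(W)R^\top$ such that

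$$\nabla^2\mathcal L(W)[Z,Z]\le\beta\|Z\|^2_{A(W)}\qquad\text{for all }W,Z.$$

The gradient estimates $G_t=\nabla\mathcal L(W_t)+\xi_t$ satisfy $\mathbb E\|\xi_t\|^2_{A(W_t)^{-1}}\le\sigma^2$. They need not be unbiased. The optimizer does not know $A$.

> **Remark 1 (why the envelope moves).** With constant $A$, these are the smoothness and noise conditions used for one-sided Shampoo [10, 11]. The smoothness condition is stronger than smoothness in $\|\cdot\|$. On a symmetric loss, a constant curvature envelope can be averaged over $SO(m)$ into a multiple of $I$, which makes the problem Euclidean. We therefore let $A$ depend on $W$.

Let $\mathcal L(W_0)-\inf\mathcal L\le\Delta$. For exact normalized steepest descent with a tuned step size, the descent lemma gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(W_t)\|_*\le\sqrt{\frac{2\beta\Delta}{T}}+2\sigma. \tag{1}$$

This dimension-free bound is our benchmark.

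## 3 Methodology: Self-Organizing Rotation by Teleportation

### 3.1 SORT update overview

**Levels.** Give row $i$ the level $\lfloor\log_2i\rfloor$. There are $K=\lfloor\log_2m\rfloor+1$ levels, numbered $0,\dots,K-1$. Level $j$ has $2^j$ rows, except that the last may have fewer. Let $\Pi_j$ project onto level $j$, and set $N=\sum_jj\,\Pi_j$.

**Base optimizer.** Let $p_j$ be the $\phi^\circ$-norm of a projection of rank $2^j$, and let $\bar p=\phi^\circ(I)$. In the spectral case, $p_j=2^j$ and $\bar p=m$. Define

$$P=\sum_jp_j\Pi_j,\qquad f(G)=\frac{PG}{\|G\|_P},\qquad f(0)=0.$$

Since $p_j\le\bar p$, we have $\|f(G)\|_F^2\le\bar p\le m$.

**Rotation policy.** Given $Z=f(G)$ with columns $z_c$, the procedure $\mathrm{Swap}(Z)$ works as follows.

1. Choose a pair $(j,c)$ with $j\ge1$, with probability $\|\Pi_jz_c\|_2^2/\bar p$. With the remaining probability, return $Q=I$.
2. Set $u=\Pi_jz_c/\|\Pi_jz_c\|_2$. Let $e$ be a uniformly random coordinate vector of level $j-1$.
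3. Return the quarter turn $Q=I-uu^\top-ee^\top+eu^\top-ue^\top\in SO(m)$.

> **Algorithm 1: one SORT step**, with step size $\eta$ and $b\in\{1,\dots,m\}$ swaps
>
> Obtain a gradient estimate $G$ at $W$. Repeat $b$ times:
>
> $$Z\leftarrow f(G),\quad Q\leftarrow\mathrm{Swap}(Z),\quad W\leftarrow Q\Big(W-\frac\eta bZ\Big),\quad G\leftarrow QG.$$

Since $Q-I$ has rank at most two, a step costs $O(bmn)$ operations. Only $W$ is carried to the next step. The default is $b=1$.

### 3.2 SORT as rotated steepest descent

Number the swaps $k=0,1,\dots$, and set $R_0=I$ and $R_{k+1}=R_kQ_k^\top$. A tilde denotes the *fixed frame*. Just before swap $k$, it sends an $m\times n$ matrix $X$ to $R_kX$, and an operator $H$ on $\mathbb R^m$ to $R_kHR_k^\top$.

In this frame $\tilde G$ is constant during a step, and each repetition performs

$$\tilde W\leftarrow\tilde W-\frac\eta b\tilde Z_k,\qquad \tilde Z_k=R_kf(R_k^\top\tilde G). \tag{2}$$

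This is the rotated template of [1]. The loss and the gradient norms agree in the two frames by Assumption 1. SORT follows (2) without ever forming $R_k$.

> **Remark 2 (what symmetry can save).** An optimizer that stores $R_k$ can run (2) directly. Rotational teleportation therefore cannot reduce the number of exact gradient queries needed by unrestricted algorithms. Any advantage over them must lie in time, memory or communication.

## 4 Why Swaps Suffice: Amortized Orthogonalization

### 4.1 A guarantee for every gradient stream

Exact steepest descent directions have two properties. Each satisfies $\langle G,Z\rangle=\|G\|_*$, and any $w$ of them placed side by side have squared norm at most $w$. SORT reproduces both approximately.

**Theorem 1.** *Let the input $G_k$ of swap $k$ be arbitrary, possibly depending on all earlier swaps. Then*

$$\langle G_k,Z_k\rangle\ge\|G_k\|_*/\sqrt K\quad\text{for every }k. \tag{3}$$

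*For any fixed window of $w$ consecutive swaps and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\big\|[\tilde Z_k,\dots,\tilde Z_{k+w-1}]\big\|^2\le K\big(4w+2m\ln(m^2/\delta)\big). \tag{4}$$

No eigengap, stationarity or bound on the gradients is required. The reason is that using a direction lowers its level, and levels cannot become negative. A direction can be used repeatedly only if random evictions raise it again, and those evictions are spread evenly over a level.

### 4.2 Convergence

Let $D_t=\tilde W_t-\tilde W_{t+1}$ be step $t$ in the fixed frame. The expected total variation of the envelope is

$$V=\sum_{t<T}\mathbb E\,\omega_t,\qquad \omega_t=\max_{0\le s\le1}\phi^\circ\big(A(\tilde W_t-sD_t)-A(\tilde W_t)\big).$$

We call $A$ *$\rho$-Lipschitz* if $\phi^\circ(A(W)-A(W'))\le\rho\|W-W'\|$ for all $W,W'$.

**Theorem 2.** *Under Assumptions 1 and 2, SORT satisfies*

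$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(W_t)\|_*\le\frac{\sqrt K\,\big(\mathcal L(W_0)-\mathbb E\mathcal L(W_T)\big)}{\eta T}+K^{3/2}\beta\eta\kappa+\big(1+K\sqrt{2\kappa}\big)\sigma \tag{5}$$

*in each of the following cases:*

- *(a) $b=1$ and $\kappa=1+Km(1+V)/T$.*
- *(b) $A$ is $\rho$-Lipschitz, $\mu=m/b$, and $\kappa=1+K\mu/T+20\rho\eta K^2\mu^{3/2}$.*

*In particular, the step size $\eta=\sqrt{\Delta/(K\beta T)}$ gives*

$$\boxed{\ \frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(W_t)\|_*\le4K\Big(\sqrt{\frac{\beta\Delta}T}+\sigma\Big)\ } \tag{6}$$

*in case (a) if $T\ge Km(1+V)$, and in case (b) if*

$$m\ge b\ge Km\,\max\Big\{\frac1T,\ 8\Big(\frac{\rho^2\Delta}{\beta T}\Big)^{1/3}\Big\}.$$

Case (a) allows the envelope to change completely about once every $m\log m$ steps. Case (b) makes no reference to the trajectory. For fixed $\rho^2\Delta/\beta$, it saves a factor of order $\min\{m,T^{1/3}/\log m\}$ over dense updates. A single swap suffices once $T\ge\max\{Km,\ 512K^3m^3\rho^2\Delta/\beta\}$.

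> **Remark 3 (a descent guarantee).** The origin is stationary for every symmetric loss, so finding some stationary point is trivial. Inequality (5) is stronger: while the gradients remain large, the expected loss must fall at nearly the rate guaranteed for exact steepest descent.

> **Takeaway:** With a slowly varying envelope, $K$ fixed learning rates and one plane rotation per step recover (1) up to a logarithm. The geometry enters only through $p_0,\dots,p_{K-1}$ and $\bar p$.

## 5 Why Teleportation: A Separation

We now work in the spectral case. A lower bound must restrict resources, since Muon itself never teleports. Dense multiplication makes each column of the update depend on $m^2$ numbers computed from the other columns. We restrict this dependence.

**Definition 1 (additive optimizer with budget $S$).** The optimizer is deterministic. It observes only gradients, rounded to the nearest point of a grid $2^{-p}\mathbb Z$ for some integer $p\ge0$. At each step:

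1. A controller computes an $S$-bit message from all gradients seen so far.
2. Each column of $W$ receives an additive update. This update is an arbitrary function of the time, the column index, the current message, and that column's gradient history.

The optimizer is *non-ascending* if, on any constant gradient stream $G,G,\dots$, every update $\Delta W$ satisfies $\langle G,\Delta W\rangle\le0$.

SGD, SignGD and Adam need no message. Row normalization and SinkGD [12] need $O(m+n)$ words. The model also contains every positive semidefinite left preconditioner with an $S$-bit description, applied to the gradient or its momentum. Examples are block-diagonal and diagonal-plus-low-rank preconditioners, however they are computed. Weight decay and loss evaluations are outside the model.

With $b=1$, SORT sends at most $m+O(1)$ numbers: $u$, the index of $e$, and $\|G\|_P$. Apart from randomness, it leaves the model only by applying $Q$ to each column of the weights.

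**Theorem 3.** *There are absolute constants $\beta,c>0$ with the following property. Let $T\ge m$, $\log_2(2mT)\le S\le m^2$, $\rho>0$ and $\Delta=10^4m^2\sqrt S\,T$. Fix a non-ascending additive optimizer with budget $S$, which may depend on all these parameters.*

*Then there are a loss on $\mathbb R^{m\times2m}$ and a start $W_0$ such that Assumptions 1 and 2 hold with exact gradients and a $\rho$-Lipschitz envelope, $\mathcal L(W_0)-\inf\mathcal L\le\Delta$, and*

$$\min_{t\le T}\|\nabla\mathcal L(W_t)\|_*^2\ \ge\ c\,\frac m{\sqrt S}\cdot\frac{\beta\Delta}T.$$

For $T\ge Km$ and sufficiently small $\rho$, the square of SORT's bound (6) on the same class is $16K^2\beta\Delta/T$. The gap is $\tilde\Omega(\sqrt m)$ when $S=\tilde O(m)$. To come within logarithmic factors of SORT, an optimizer in this model needs $\tilde\Omega(m^2)$ bits per step, the size of a dense preconditioner.

> **Remark 4 (the gap does not come from randomness).** A controller can choose each swap so that the potential in (8) below does not increase. For $b=1$ and $T\ge Km$, this gives $\sum_t\|D_t\|^2_{A(W_0)}\le8\eta^2KT$ deterministically. For sufficiently small $\rho$, inequality (10) then holds with $\kappa=5$, and hence so does (5). This variant uses the controller's memory but sends the same short messages.

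## 6 Related Works

**Symmetry-aware optimization.** Teleportation for acceleration was proposed in [13] and extended to non-Euclidean base rules in [1]. For level-set teleportation, [14] finds no worst-case gain on strongly convex problems without adaptive steps, and a gain under Hessian stability. Symmetry has also been used to derive curvature approximations that recover Shampoo and Muon [15], and to design equivariant updates [16]. Folding a rotation into transformer weights is a compression technique from [5]. We use it as optimizer memory. We know of no earlier separation of the kind given by Theorems 2 and 3.

**Convergence of matrix optimizers.** The closest guarantees are those for one-sided Shampoo under a fixed envelope [10, 11]. These methods use $m^2$ state and dense products at every step. The bound of [6] permits arbitrary rotations, assumes Frobenius smoothness, and carries a factor $\sqrt{m+n}$.

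**Cheaper matrix optimizers.** Sketchy [17] pays for the spectrum outside its sketch. Orth-Dion [18] spends $O(mnr)$ operations on rank-$r$ updates. Muon-LoGo [19] combines blockwise steps with full orthogonalizations. SinkGD [12] is stateless and linear-time, but falls under Theorem 3. SORT preserves the rank of the gradient in each $f(G)$ and never performs a dense product.

**Techniques.** The swap is a subspace analogue of the transposition rule [7], combined with memoryless random eviction [20] and squared-norm sampling [21]. The potential argument is in the tradition of [8]. Our use of Lieb's theorem follows Tropp [22]. Building hard non-convex functions by interpolation follows Drori and Shamir [23].

## 7 Conclusion and Future Directions

On a rotation-invariant loss, the weights can store and apply the optimizer's rotation. With a slowly varying one-sided envelope, this yields the bound of exact orthogonalization up to a logarithm, in linear time and without state. Non-ascending additive optimizers with a comparable budget are polynomially worse. Three questions remain open:

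- How large are $\beta$ and $V$ in transformer training? A single shared rotation needs one envelope for all layers, so $\beta$ may be as large as the sum of the layer-wise constants.
- Can symmetry on both sides of a matrix replace Assumption 2 by ordinary spectral smoothness?
- Does Theorem 3 extend to randomized additive optimizers?

# Appendix

## A Proofs of Section 4

Both proofs use the level matrix $\tilde N_k=R_kNR_k^\top$ as a potential. It always satisfies $0\preceq\tilde N_k\preceq(K-1)I$. We first compute its change in one swap.

**Lemma A.1.** *Let $Z=f(G)$, $\Gamma=\sum_j\Pi_jZZ^\top\Pi_j$ and $Y=Q^\top NQ-N$. Then $ZZ^\top\preceq K\Gamma$. Moreover, there is a matrix $C\succeq0$, determined by $Z$, with $\phi(C)\le2$ and*

$$\mathbb EY=\frac{C-\Gamma}{\bar p},\qquad \log\mathbb E\,2^Y\preceq\frac{2C-\Gamma}{2\bar p}. \tag{7}$$

*The expectations are over the swap alone.*

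*Proof.* The first claim is Cauchy–Schwarz applied to $Z^\top v=\sum_jZ^\top\Pi_jv$.

Put $x_j=\|\Pi_jZ\|_F^2/p_j$, so that $\sum_jx_j\le1$, and define

$$C=x_0\Pi_0+\sum_{j\ge1}2^{1-j}p_jx_j\,\Pi_{j-1}.$$

A projection of rank $2^j$ has $\phi$-norm $2^j/p_j$, so $\phi(\Pi_{j-1})\le2^j/p_j$. Hence $\phi(C)\le2$.

Set $u=e=0$ when no pair is chosen. Otherwise $u$ and $e$ are orthonormal eigenvectors of $N$ with eigenvalues $j$ and $j-1$, and $Qu=e$, $Qe=-u$. In both cases,

$$Y=ee^\top-uu^\top,\qquad 2^Y=I+ee^\top-\tfrac12uu^\top.$$

Level $0$ has one row and $p_0=1$, so $\Pi_0ZZ^\top\Pi_0=x_0\Pi_0$. The sampling rule therefore gives

$$\mathbb E\,uu^\top=\frac{\Gamma-x_0\Pi_0}{\bar p},\qquad \mathbb E\,ee^\top=\frac{C-x_0\Pi_0}{\bar p}.$$

This proves the identity in (7) and shows that $\mathbb E2^Y-I\preceq(2C-\Gamma)/(2\bar p)$. The inequality follows from $\log M\preceq M-I$. ∎

By construction, $\tilde N_{k+1}-\tilde N_k=\tilde Y_k$.

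### A.1 Proof of Theorem 1

**Step 1: Alignment.** If $\|X\|\le1$, then $\|\Pi_jX\|_F^2\le\phi^\circ(\Pi_j)\phi(XX^\top)\le p_j$. Thus $\|X\|^2_{P^{-1}}\le K$, and

$$\langle G,X\rangle\le\sqrt K\,\|G\|_P=\sqrt K\,\langle G,f(G)\rangle.$$

Maximizing over $X$ gives (3).

**Step 2: A supermartingale.** Lieb's theorem [24] states that $M\mapsto\operatorname{tr}\exp(H+\log M)$ is concave on positive definite matrices, for every symmetric $H$. Start from $H=0$ at the beginning of the window, and let

$$H_{i+1}=H_i+(\ln2)\,\tilde Y_i+\frac{\tilde\Gamma_i-2\tilde C_i}{2\bar p}.$$

Condition on everything before swap $i$, including $G_i$. Jensen's inequality, (7) and monotonicity of the trace exponential give

$$\mathbb E\operatorname{tr}e^{H_{i+1}}\le\operatorname{tr}e^{H_i}. \tag{8}$$

**Step 3: Telescoping.** By Markov's inequality, the final matrix satisfies $H\preceq\ln(m/\delta)I$ with probability at least $1-\delta$. The increments $\tilde Y_i$ telescope, so

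$$(\ln2)\sum_i\tilde Y_i\succeq-(K-1)(\ln2)I\succeq-(\ln m)I.$$

On that event,

$$\sum_i\tilde\Gamma_i\preceq2\sum_i\tilde C_i+2\bar p\ln(m^2/\delta)\,I.$$

Apply $\phi$, and use $\phi(\tilde C_i)\le2$, $\bar p\,\phi(I)=m$ and $\tilde Z_i\tilde Z_i^\top\preceq K\tilde\Gamma_i$. This gives (4). ∎

### A.2 Proof of Theorem 2

The plan is to charge the curvature cost of each step to the potential $\operatorname{tr}(A\tilde N)$, and then pay separately for the movement of $A$. Write $A_t=A(\tilde W_t)$ and $\mu=m/b$. Let $N_t=\tilde N_{bt}$ be the level matrix at the start of step $t$.

**Step 1: Amortized curvature.** By Cauchy–Schwarz,

$$D_tD_t^\top\preceq\frac{\eta^2}b\sum_k\tilde Z_k\tilde Z_k^\top\preceq\frac{\eta^2K}b\sum_k\tilde\Gamma_k,$$

where $k$ runs over the swaps of step $t$. The matrix $A_t$ is fixed before these swaps, and $\operatorname{tr}(A_t\tilde C_k)\le2$. The identity in (7) thus yields

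$$\mathbb E\|D_t\|^2_{A_t}\le\eta^2K\Big(2+\frac{\bar p}b\,\mathbb E\operatorname{tr}\big(A_t(N_t-N_{t+1})\big)\Big).$$

Summation by parts gives

$$\sum_{t<T}\operatorname{tr}\big(A_t(N_t-N_{t+1})\big)=\operatorname{tr}(A_0N_0)-\operatorname{tr}(A_TN_T)+\sum_{t<T}\operatorname{tr}\big((A_{t+1}-A_t)N_{t+1}\big).$$

Since $\phi(N_t)\le K\phi(I)$, the right side is at most $K\phi(I)(1+\sum_t\omega_t)$. Therefore

$$\sum_{t<T}\mathbb E\|D_t\|^2_{A_t}\le\eta^2K\big(2T+K\mu(1+V)\big). \tag{9}$$

**Step 2: Movement of the envelope.** We claim that in both cases

$$\sum_{t<T}\mathbb E\big[\|D_t\|^2_{A_t}+\omega_t\|D_t\|^2\big]\le2\eta^2KT\kappa. \tag{10}$$

In case (a), $\|D_t\|^2\le\|D_t\|_F^2\le\eta^2m$. The terms $\omega_t\|D_t\|^2$ contribute at most $\eta^2mV$, and (10) follows from (9).

In case (b), apply (4) with $w=b\le m$. It shows that $\|D_t\|^2$ is stochastically dominated by $\eta^2K^2\mu(8+2X)$, where $X$ is a standard exponential variable. The first two moments of $8+2X$ are $10$ and $104$, so

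$$\mathbb E\|D_t\|\le4\eta K\sqrt\mu,\qquad \mathbb E\|D_t\|^3\le33\,\eta^3K^3\mu^{3/2}.$$

Since $\omega_t\le\rho\|D_t\|$, the left side of (10) is at most

$$\eta^2KT\big(2+K\mu/T+37\rho\eta K^2\mu^{3/2}\big)\le2\eta^2KT\kappa.$$

**Step 3: Descent.** Taylor's formula and Assumption 2 give

$$\mathcal L(\tilde W_{t+1})\le\mathcal L(\tilde W_t)-\langle\nabla\mathcal L(\tilde W_t),D_t\rangle+\frac\beta2\big(\|D_t\|^2_{A_t}+\omega_t\|D_t\|^2\big).$$

Let $\nu_t=\|\tilde\xi_t\|_{A_t^{-1}}$. Equivariance of $A$ gives $\mathbb E\nu_t^2\le\sigma^2$. Also $\|\tilde\xi_t\|_*\le\nu_t$, because $\|\cdot\|_{A_t}\le\|\cdot\|$. By (3),

$$\langle\nabla\mathcal L(\tilde W_t),D_t\rangle\ge\frac\eta{\sqrt K}\big(\|\nabla\mathcal L(W_t)\|_*-\nu_t\big)-\nu_t\|D_t\|_{A_t}.$$

Cauchy–Schwarz and (10) give $\sum_t\mathbb E[\nu_t\|D_t\|_{A_t}]\le\sigma\eta T\sqrt{2K\kappa}$. Summing over $t$ and dividing by $\eta T/\sqrt K$ proves (5).

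**Step 4: Tuning.** For $\eta=\sqrt{\Delta/(K\beta T)}$, each stated condition implies $\kappa\le3$. The right side of (5) is then at most

$$K(1+\kappa)\sqrt{\beta\Delta/T}+(1+\sqrt6K)\sigma,$$

which proves (6). ∎

## B Proof of Theorem 3

The proof has three parts. First, we choose a gradient whose high-curvature component cannot be removed with short messages. Next, we build a function that returns this gradient at every iterate but decreases only slowly. Finally, we make that function rotation-invariant.

For $G\in\{-2,0,2\}^{m\times m}$, feed the optimizer the constant stream $[0,G]$. Let $[F_t,X_t]$ be the sum of its first $t$ updates. Put $q=1024\,m^2\sqrt S$.

### B.1 Short messages give poor alignment

**Lemma B.1.** *There are $G\in\{-2,0,2\}^{m\times m}$ and $A_\circ\succeq I/(2m)$ with $\operatorname{tr}A_\circ=1$ and $\|G\|_*\ge m^{3/2}/2$, such that*

$$\langle G,X_t-X_s\rangle^2\le q\,(t-s)\,\|X_t-X_s\|^2_{A_\circ}\qquad\text{for all }0\le s<t\le T. \tag{11}$$

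*Proof.* Let $\ell=\lceil\sqrt S\rceil\le m$. Draw independent uniform sign vectors $\theta_1,\dots,\theta_\ell\in\mathbb R^m$, and repeat them periodically to form the columns $\theta_c$ of an $m\times m$ matrix $\Theta$. Let $U$ be an independent uniform sign matrix. Set

$$G=U+\Theta,\qquad A_\circ=\frac I{2m}+\frac1{2\ell m}\sum_{i\le\ell}\theta_i\theta_i^\top.$$

**Nuclear norm.** We have $\mathbb E\operatorname{tr}[(UU^\top)^2]=2m^3-m^2$, so this trace is at most $4m^3$ with probability at least $1/2$. Hölder's inequality then gives

$$\|U\|_*\ge\frac{\|U\|_F^3}{\big(\operatorname{tr}[(UU^\top)^2]\big)^{1/2}}\ge\frac{m^{3/2}}2.$$

At least one of $U\pm\Theta$ has nuclear norm at least $\|U\|_*$, and $\Theta$ has the same law as $-\Theta$. Thus $\|G\|_*\ge m^{3/2}/2$ with probability at least $1/4$.

**Fixed messages.** Split the columns of $G$ into $\lceil m/\ell\rceil\le2m/\ell$ groups of at most $\ell$ consecutive columns. Fix a group, a pair $s<t$ with $\tau=t-s$, and arbitrary values of the $\tau$ messages sent between these times. With those messages, the displacement $z_c$ of column $c$ is a function of its gradient column $g_c$ alone.

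Let $d_c=\theta_c-g_c/2$, and condition on the columns $g_c$ of the group. The entries of the corresponding vectors $d_c$ are then independent. They vanish where $g_c\ne0$ and are uniform signs elsewhere.

Define $\zeta_c=\langle d_c,z_c\rangle/\|z_c\|_2$, with $\zeta_c=0$ if $z_c=0$. These variables are conditionally independent and satisfy $\mathbb Ee^{\lambda\zeta_c}\le e^{\lambda^2/2}$ for all real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,1/2)$ gives $\mathbb Ee^{\zeta_c^2/4}\le\sqrt2$. Hence

$$\Pr\Big[\sum_{c\in\text{group}}\zeta_c^2>4\ell+20\tau S\Big]\le e^{-5\tau S}.$$

**Union bound.** There are at most $m$ groups, $T^2$ pairs, and $2^{\tau S}$ message sequences per pair. The total failure probability is at most $mT^2\,2^{-4S}\le1/16$. Fix an outcome with no failure and with $\|G\|_*\ge m^{3/2}/2$. The bounds then hold for the messages actually sent.

**Conclusion.** Since $g_c=2\theta_c-2d_c$,

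$$\langle g_c,z_c\rangle^2\le8\langle\theta_c,z_c\rangle^2+8\zeta_c^2\|z_c\|_2^2\le16m(\ell+\zeta_c^2)\,z_c^\top A_\circ z_c.$$

Within a group, $\sum_c(\ell+\zeta_c^2)\le\ell^2+4\ell+20\tau S\le32\tau S$. Cauchy–Schwarz over all columns now gives (11), because $16m\cdot(2m/\ell)\cdot32\tau S\le q\tau$. ∎

### B.2 A function that decreases slowly

We use the following equal-gradient case of the extension theorem in [25]. Suppose that finitely many points $x_t$ of a Hilbert space, values $h_t$, and a vector $g$ satisfy

$$|h_t-h_s-\langle g,x_t-x_s\rangle|\le\tfrac14|x_t-x_s|^2\quad\text{for all }s,t. \tag{12}$$

Let $\operatorname{conv}$ denote the convex envelope, and define

$$h=\operatorname{conv}\Big(\min_t\big\{h_t+\langle g,\cdot-x_t\rangle+\tfrac12|\cdot-x_t|^2\big\}+\tfrac12|\cdot|^2\Big)-\tfrac12|\cdot|^2.$$

Then $h$ has a $1$-Lipschitz gradient, $h(x_t)=h_t$, and $\nabla h(x_t)=g$. The formula also shows that $h\ge\min_th_t-\frac12|g|^2$.

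**Choosing the values.** The sequence $a_t=\langle G,X_t\rangle$ starts at $0$. It is non-increasing because the optimizer is non-ascending. Call a pair $s<t$ *slow* if $a_s-a_t\le4q(t-s)$, and let $J$ be the union of the intervals $[a_t,a_s]$ over all slow pairs.

Among the time intervals $[s,t]$ of slow pairs, take a minimal subfamily with the same union. It covers no point three times, so its total length is at most $2T$. By monotonicity, the corresponding intervals $[a_t,a_s]$ still cover $J$. Hence $J$ has measure $|J|\le8qT$.

Set $h_t=-|J\cap[a_t,0]|$. For $s<t$,

$$h_t-h_s-\langle G,X_t-X_s\rangle=\big|[a_t,a_s]\setminus J\big|.$$

This vanishes for a slow pair. For any other pair, (11) bounds it by

$$a_s-a_t\le\frac{(a_s-a_t)^2}{4q(t-s)}\le\tfrac14\|X_t-X_s\|^2_{A_\circ}.$$

So (12) holds in the $A_\circ$ inner product, with $g=A_\circ^{-1}G$. The resulting function $h$ has Euclidean gradient $G$ at every $X_t$, and $h(0)=0$. Since $\|G\|^2_{A_\circ^{-1}}\le2m\cdot4m^2$, it satisfies $h\ge-8qT-4m^3$.

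**Smoothing.** Convolve $h$ with a narrow smooth probability density to obtain $\bar h$. This preserves the lower bound and gives $|\nabla^2\bar h[Z,Z]|\le\|Z\|^2_{A_\circ}$. It changes the values and gradients at the points $X_t$ as little as we wish.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. Put

$$\psi(X)=\chi\big(\|X\|^2_{A_\circ}/\lambda^2\big)\,\bar h(X).$$

For large $\lambda$, we have $\psi=\bar h$ near every $X_t$. On the support of the cutoff, we also have $|\bar h|\le\lambda^2$ and $\|\nabla\bar h\|_{A_\circ^{-1}}\le\lambda$. The product rule then gives $|\nabla^2\psi[Z,Z]|\le C_1\|Z\|^2_{A_\circ}$ for an absolute constant $C_1$.

### B.3 Making the loss symmetric

For $W=[F,X]$ and a large number $r$, write $\hat F=F/r$ and $\gamma=\chi(\|\hat F^\top\hat F-I\|_F^2)$. Define

$$\mathcal L(W)=\gamma\,\psi(\hat F^\top X),\qquad B=\gamma\,\hat FA_\circ\hat F^\top,\qquad A(W)=\frac B2+\Big(1-\frac{\operatorname{tr}B}2\Big)\frac Im.$$

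**The assumptions hold.** The loss is invariant under left rotations, and $A$ is equivariant with trace $1$. Since $\operatorname{tr}B\le3/2$, we have $A(W)\succeq B/2+I/(4m)$.

As a function of $(\hat F,X)$, the loss is smooth, compactly supported and independent of $r$. Every second derivative involving $F$ is therefore uniformly $O(1/r)$. For large $r$,

$$|\nabla^2\mathcal L(W)[Z,Z]|\le C_1\|Z\|_B^2+O(1/r)\|Z\|_F^2\le2C_1\|Z\|^2_{A(W)}.$$

Likewise, $B$ is a smooth, compactly supported function of $\hat F$. So $A$ is $O(1/r)$-Lipschitz, and hence $\rho$-Lipschitz for large $r$. Take $\beta=2C_1$.

**The optimizer follows the simulated path.** Let $W_t=[rI+F_t,X_t]$. As $r\to\infty$, we have $\nabla\mathcal L(W_t)\to[0,\nabla\bar h(X_t)]$ for each $t\le T$. Choose the smoothing narrow enough, and then $r$ large enough, that all these gradients round to $[0,G]$ and have nuclear norm at least $m^{3/2}/3$. By induction, the optimizer started at $W_0$ visits exactly $W_0,\dots,W_T$.

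**The bound.** We may also assume $\bar h(0)\le1$. Since $T\ge m$,

$$\mathcal L(W_0)-\inf\mathcal L\le1+8qT+4m^3\le10^4m^2\sqrt S\,T=\Delta.$$

Finally, for every $t\le T$,

$$\|\nabla\mathcal L(W_t)\|_*^2\ge\frac{m^3}9=\frac1{9\cdot10^4\,\beta}\cdot\frac m{\sqrt S}\cdot\frac{\beta\Delta}T.\qquad∎$$
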